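# Partial Decode-and-Forward in the Gaussian MIMO Relay Channel with Two Possible Direct Links: Hardness and Uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract.** With perfect channel state information, the partial decode-and-forward (PDF) rate of the Gaussian multiple-input multiple-output (MIMO) relay channel is attained by Gaussian inputs, and its maximization has a hidden convex structure. We show that this tractability is lost when the source–destination matrix is only known to be one of two given matrices. For some constant $c>0$, it is then NP-hard to approximate the PDF rate to within $cN_{\mathrm S}$ bits, where $N_{\mathrm S}$ is the number of source antennas. The order is optimal, since a convex program gives the rate to within $N_{\mathrm S}$ bits. If PDF may be applied to blocks of channel uses of any length, no algorithm computes the best rate to an arbitrary prescribed accuracy. Both results hold for the optimum over all input distributions, and also for the optimum over Gaussian inputs, which can be strictly smaller. The numbers of antennas are part of the input. The results concern the PDF rate, not the capacity.

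**Index Terms:** Gaussian relay channel, MIMO, partial decode-and-forward, compound channel, hardness of approximation, maximum principle.

## I. Introduction

In the PDF scheme, a relay decodes one part of the message and helps to deliver it, while the other part travels over the direct link only [1]. For Gaussian MIMO relay channels, the cut-set bound and the rate of ordinary decode-and-forward are values of convex programs [2]. The PDF rate is more difficult because the undecoded part interferes at the relay.

This difficulty was overcome in two steps. Gerdes et al. [3] proved that circularly symmetric Gaussian inputs are optimal. Hellings, Gest, Wiegart, and Utschick [4] then optimized the split between the two parts by a generalized eigenvalue decomposition. They showed that the remaining problem is convex on positive-definite innovation covariance matrices. They assumed perfect channel state information and left less idealized models for future work.

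We show that their result has no efficient extension, unless P = NP, even to one bit of channel uncertainty. In our model, the direct link is one of two known matrices. Equivalently, two destinations want the same message. The cut-set bound and the decode-and-forward rate remain convex programs, and an argument of Jin and Kim [5] still determines the PDF rate to within $N_{\mathrm S}$ bits. We prove that improving this to $cN_{\mathrm S}$ bits is NP-hard, and that the multi-letter PDF rate is uncomputable.

To our knowledge, no hardness result was known for the PDF rate in this model. Classical hardness results for rate maximization, such as [6], concern Gaussian signaling in interference networks. Non-Gaussian inputs are known to help in some fading networks [7], and uncomputability has recently been established for the capacity of Gaussian networks [8]. Our reduction passes through a weighted orthogonal Procrustes problem. Problems of this kind were recently shown to be NP-hard [9], [10]. We need instances with bounded norms, a gap linear in the dimension, and a large symmetry group, so we construct them directly.

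The main step is a converse for arbitrary inputs whose error per antenna does not depend on the dimension. We regard a mutual information as a function of two signal-to-noise ratios, show that it satisfies an elliptic differential inequality, and apply the maximum principle.

Section II gives the model, and Section III introduces the matrix problem. Sections IV and V embed this problem in the PDF rate for arbitrary and for Gaussian inputs. Section VI contains the hardness theorems.

*Notation:* Rates are in nats unless stated otherwise. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. A matrix is *complex* if it commutes with multiplication by $\mathrm i$, and *unitary* if it is complex and orthogonal. All traces, determinants, and norms refer to the real representation. We write $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$. The Frobenius, nuclear, and operator norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_{\rm op}$. Relative entropy is denoted by $\mathrm{KL}$.

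## II. System Model and Problem Formulation

The source, relay, and destination have $N_{\mathrm S}$, $N_{\mathrm R}$, and $N_{\mathrm D}$ antennas. In state $j\in\{1,2\}$,
$$
y_{\mathrm R}=H_{\mathrm{RS}}x_{\mathrm S}+z_{\mathrm R},\qquad
y_j=H_jx_{\mathrm S}+H_{\mathrm{DR}}x_{\mathrm R}+z_{\mathrm D}.
$$
The channel matrices are complex, and all data are rational. We scale the signals so that the real noise components are independent $\mathcal N(0,1)$ variables. The usual power constraints then read $\mathrm E\|x_{\mathrm S}\|^2\le2P_{\mathrm S}$ and $\mathrm E\|x_{\mathrm R}\|^2\le2P_{\mathrm R}$.

One input distribution has to serve both states, so the PDF rate is
$$
R=\sup_{p(u,x_{\mathrm S},x_{\mathrm R})}\ \min_{j}\ \min\{R_{\mathrm A,j},R_{\mathrm B,j}\},
$$
where
$$
R_{\mathrm A,j}=I(u;y_{\mathrm R}|x_{\mathrm R})+I(x_{\mathrm S};y_j|u,x_{\mathrm R}),\qquad
R_{\mathrm B,j}=I(x_{\mathrm S},x_{\mathrm R};y_j).
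$$
Let $R_{\mathrm G}$ be the same supremum over jointly circularly symmetric Gaussian distributions. For $H_1=H_2$, this is the problem treated in [4].

The $L$-fold extension has matrices $H\otimes I_L$ and powers $LP_{\mathrm S},LP_{\mathrm R}$. Its PDF rate divided by $L$ is denoted by $R^{(L)}$, and $R^{(\infty)}=\sup_LR^{(L)}$. We define $R_{\mathrm G}^{(L)}$ and $R_{\mathrm G}^{(\infty)}$ in the same way.

The following benchmark is the argument of [5], applied to two states.

**Proposition 1.** *There is a convex program with value $R_{\mathrm{CS}}$ such that $R$, $R_{\mathrm G}$, $R^{(\infty)}$, and $R_{\mathrm G}^{(\infty)}$ all lie in $[R_{\mathrm{CS}}-\min\{N_{\mathrm S},N_{\mathrm R}\}\ln2,\ R_{\mathrm{CS}}]$.*

*Proof:* Maximize the minimum of the four cut-set terms $I(x_{\mathrm S};y_{\mathrm R},y_j|x_{\mathrm R})$ and $R_{\mathrm B,j}$ over circularly symmetric Gaussian inputs. Each term is concave in the joint covariance matrix [2]. By the usual maximum-entropy argument, these terms, evaluated at the time-averaged second moments, bound the PDF terms per channel use for any block input.

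For the lower bound, take $u=H_{\mathrm{RS}}x_{\mathrm S}+z'$, where $z'$ is an independent copy of the relay noise. This choice does not depend on $j$, and it loses at most $\min\{N_{\mathrm S},N_{\mathrm R}\}$ bits [5, (25)–(28)]. ∎

## III. An Auxiliary Matrix Problem

A *trace problem of size $n$* has finitely many square matrix variables $U_i$, each acting on $\mathbb C^n$ or on $\mathbb C^n\oplus\mathbb C^n$. Its objective is
$$
f(U)=\sum_r\big\langle U_{i_r},(Q_r\otimes I_n)U_{j_r}P_r\big\rangle,\qquad i_r\ne j_r .
$$
The $Q_r$ are real, the $P_r$ are complex, and both are rational. The problem is *$b$-bounded* if the number of variables, the number of terms, and the operator norms of all $Q_r,P_r$ are at most $b$.

Let $v_{\mathbb R}$ be the maximum over orthogonal variables and $v_{\mathbb C}\le v_{\mathbb R}$ the maximum over unitary variables. Replacing $n$ by $nL$ and $P_r$ by $P_r\otimes I_L$ defines $v_{\mathbb R}^{(L)}$ and $v_{\mathbb C}^{(L)}$.

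**Proposition 2.**

*(a) For every $\varepsilon>0$, there are constants $b,c_1$ and a polynomial-time map from cubic graphs to $b$-bounded trace problems with the following property. For a graph with $m$ vertices, both $v_{\mathbb R}/n$ and $v_{\mathbb C}/n$ are within $\varepsilon$ of $c_1+8(\sqrt2-1)\,\mathrm{maxcut}/m$.*

*(b) From a Turing machine, one can compute a trace problem of size $1$ and a number $c_1\in\mathbb Q(\sqrt2)$ with the following property. If the machine halts, then $v_{\mathbb C}^{(L)}=c_1L$ for some $L$. Otherwise, $\sup_Lv_{\mathbb R}^{(L)}/L<c_1$.*

The proof is in Appendix A. We next compress a trace problem into two matrices.

Write $\mathbb R^d$ as a direct sum of copies of $\mathbb C^n$. Group the copies into blocks, and label each block *left* or *right*. For $\sigma\in\{\pm1\}^n$, let $\Sigma_1$ act as $\operatorname{diag}(\sigma)$ on each copy in a left block and as the identity elsewhere. Define $\Sigma_2$ in the same way with the right blocks. A pair $(D,M)$ of $d\times d$ matrices is *admissible* if

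- $D=\operatorname{blockdiag}(\lambda_aI)$, where each $\lambda_a$ is the square of a positive integer;
- $M$ is complex and rational, and $\Sigma_1M\Sigma_2=M$ for all $\sigma$.

For such a pair, define
$$
\varphi(Z)=\operatorname{tr}(DZDZ^{\mathsf T})+2\langle M,Z\rangle,\qquad
\varphi_0(Z)=\sum_a\lambda_a^2\|Z_{aa}\|^2+2\langle M,Z\rangle,
$$
and $\omega=\max_{\|Z\|_{\rm op}\le1}\varphi(Z)\geq0$. Since
$$
\operatorname{tr}(DZDZ^{\mathsf T})=\sum_{a,a'}\lambda_a\lambda_{a'}\|Z_{aa'}\|^2,
$$
we have $\varphi_0\le\varphi$. Moreover, $\varphi$ is convex, so $\omega$ is attained at an orthogonal matrix.

**Proposition 3.** *From a $b$-bounded trace problem and $\varepsilon>0$, one can compute an admissible pair and rational numbers $c_0$ and $\eta>0$ such that*
$$
\omega\le c_0+\tfrac{\eta^2}{2}(v_{\mathbb R}+\varepsilon n),\qquad
\max_{Z\ \mathrm{unitary}}\varphi_0(Z)\ge c_0+\tfrac{\eta^2}{2}(v_{\mathbb C}-\varepsilon n).
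$$
*The number $\eta$ and computable bounds on $d/n$, $\|D\|_{\rm op}$, and $\|M\|_{\rm op}$ depend only on $b,\varepsilon$. For fixed $b,\varepsilon$, the running time is polynomial. The $L$-fold extension of the trace problem yields $D\otimes I_L$, $M\otimes I_L$, and $Lc_0$.*

The proof is in Appendix B.

In Sections IV and V, the constants in $O(\cdot)$ and the thresholds for "sufficiently small" are computable from the bounds on $d/n$, $\|D\|_{\rm op}$, $\|M\|_{\rm op}$ and the target accuracy. They never depend on $n$ or on the input distribution.

## IV. The Rate for Arbitrary Inputs

Fix an admissible pair and a rational $\rho>0$, and put $g=\rho^2$. Let $N_{\mathrm S}=N_{\mathrm R}=P_{\mathrm S}=d$ and $N_{\mathrm D}=P_{\mathrm R}=d/2$. In real $d\times d$ blocks, the channel is
$$
H_1=[\,I\ \ 4g^2M\,],\quad H_2=[\,0\ \ I\,],\quad
H_{\mathrm{RS}}=\rho\begin{bmatrix}D^{1/2}H_1\\D^{1/2}H_2\end{bmatrix},\quad
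H_{\mathrm{DR}}=[\,2I\ \ 0\,].\tag{1}
$$
The destination sees one of the two signals $\xi_j=H_jx_{\mathrm S}$, whereas the relay weakly sees both. Information placed in the correlation between $\xi_1$ and $\xi_2$ can therefore reach the relay without disturbing either direct link.

**Theorem 1.** *For every $\varepsilon>0$ and sufficiently small $\rho$, the channel (1) satisfies*
$$
\max_{Z\ \mathrm{orthogonal}}\varphi_0(Z)-\varepsilon d\ \le\ \frac{2}{g^2}\Big(R-\frac d2\ln2\Big)\ \le\ \omega+\varepsilon d .
$$

*Proof:* In terms of $\xi=(\xi_1,\xi_2)$, the source power constraint is
$$
\mathrm E\|\xi_1-4g^2M\xi_2\|^2+\mathrm E\|\xi_2\|^2\le2d.\tag{2}
$$

*Achievability:* Let $x_{\mathrm R}$ be independent of $(u,x_{\mathrm S})$, with a standard Gaussian first half and a zero second half. Then $R_{\mathrm B,j}\ge\frac d2\ln5$, which exceeds the claimed rate for small $\rho$.

Fix an orthogonal $Z$. Let $u=\sigma$ be uniform on $\{\pm1\}^n$, let $w\sim\mathcal N(0,\beta I_d)$ be independent of it, and set
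$$
\xi_1=\Sigma_1Zw,\qquad \xi_2=\Sigma_2w.
$$
By admissibility, the left side of (2) equals $\beta(2d-8g^2\langle M,Z\rangle+16g^4\|M\|^2)$. We may thus take $\beta=1+4g^2\langle M,Z\rangle/d+O(g^4)$. In both states,
$$
I(x_{\mathrm S};y_j|u,x_{\mathrm R})=\tfrac d2\ln(1+\beta)=\tfrac d2\ln2+g^2\langle M,Z\rangle+O(g^4d).\tag{3}
$$

After reordering coordinates, $y_{\mathrm R}=(\sigma_1a_1,\dots,\sigma_na_n,a_0)$. Here $(a_0,\dots,a_n)$ is a centered Gaussian vector independent of $\sigma$, and its covariance is $I+O(g)$ in operator norm. Each $a_l$ with $l\ge1$ has dimension $d/n=O(1)$.

Put $K_l=\mathrm E[a_la_0^{\mathsf T}]$ and $t_l=a_l^{\mathsf T}K_la_0$. The Gaussian fourth-moment formula gives
$$
\mathrm Et_l=\|K_l\|^2,\qquad \mathrm Et_l^2=(1+O(g))\|K_l\|^2 .
$$
The relay observes $\tau_l=\sigma_lt_l$. Using the trial posterior $\prod_le^{\sigma_l\tau_l}/(2\cosh\tau_l)$ and $\ln\cosh t\le t^2/2$, we obtain
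$$
I(\sigma;y_{\mathrm R})\ge\sum_l\mathrm E[t_l-\ln\cosh t_l]\ge\big(\tfrac12-O(g)\big)\sum_l\|K_l\|^2 .
$$
Each block is sign-modulated in exactly one of $\xi_1,\xi_2$. Hence the $K_l$ together contain all entries of the matrices $g\beta\lambda_aZ_{aa}$, and
$$
I(\sigma;y_{\mathrm R})\ge\frac{g^2}2\sum_a\lambda_a^2\|Z_{aa}\|^2-O(g^3d).
$$
Adding (3) proves the lower bound.

*Converse:* Consider any feasible distribution. Put $T=(u,x_{\mathrm R})$, $C=\mathrm E[\xi\xi^{\mathsf T}]$, and $I_j=I(\xi_j;\xi_j+z_{\mathrm D}|T)$. Note that $\operatorname{tr}C=O(d)$. We have
$$
\tfrac12(R_{\mathrm A,1}+R_{\mathrm A,2})\le I(T;y_{\mathrm R})+\tfrac12(I_1+I_2).\tag{4}
$$

*Step 1: The direct links.* Define
$$
\Delta_j=\mathrm E\,\mathrm{KL}\big(P_{\xi_j+z_{\mathrm D}|T}\,\|\,\mathcal N(0,2I)\big),\qquad
\Delta=\Delta_1+\Delta_2,\qquad \mathcal E=\rho d+\Delta/\rho .
$$
Expanding the relative entropy gives $I_j+\Delta_j=\frac d2\ln2+\frac14(\operatorname{tr}C_{jj}-d)$. By (2), $\operatorname{tr}C\le2d+8g^2\langle M,C_{12}\rangle$. Therefore,
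$$
\tfrac12(I_1+I_2)\le\tfrac d2\ln2+g^2\langle M,C_{12}\rangle-\tfrac12\Delta.\tag{5}
$$
Since $2I_j\le\ln\det(I+C_{jj})$, the eigenvalues $x_i$ of $(I+C_{jj})/2$ satisfy
$$
2\Delta_j\ge\sum_i(x_i-1-\ln x_i)\ge\sum_i(\sqrt{x_i}-1)^2.
$$
Together with $|x-1|\le\rho+(1+1/\rho)(\sqrt x-1)^2$, this gives $\|C_{jj}-I\|_1=O(\mathcal E)$. Let $\zeta_j=D^{1/2}\xi_j$ and $S=\mathrm E[\zeta\zeta^{\mathsf T}]$. Then
$$
\|S_{jj}-D\|_1=O(\mathcal E).\tag{6}
$$

*Step 2: Two signal-to-noise ratios.* For $s,t\ge0$, let
$$
y(s,t)=(\sqrt s\,\zeta_1+z_1,\ \sqrt t\,\zeta_2+z_2)
$$
with independent standard Gaussian noise. The relay observes $y(g,g)$. Define
$$
\psi(s,t)=s\operatorname{tr}S_{11}+t\operatorname{tr}S_{22}-2I(\zeta;y(s,t)|T),\qquad
\Phi=\operatorname{Cov}(\zeta\,|\,y(s,t),T).
$$
The function $\psi$ is continuous on the closed quadrant. In the open quadrant, the formulas for the gradient and Hessian of mutual information in Gaussian noise [11], [12] give
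$$
\psi_s=\operatorname{tr}(S_{11}-\mathrm E\Phi_{11}),\qquad \psi_t=\operatorname{tr}(S_{22}-\mathrm E\Phi_{22}),
$$
$$
\psi_{ss}=\mathrm E\|\Phi_{11}\|^2,\qquad\psi_{st}=\mathrm E\|\Phi_{12}\|^2,\qquad\psi_{tt}=\mathrm E\|\Phi_{22}\|^2 .\tag{7}
$$
We may differentiate under the average over $T$ because $\Phi$ is also the conditional covariance of $(z_1/\sqrt s,z_2/\sqrt t)$, so its moments are locally bounded uniformly over all inputs. By (7), $\psi$ is convex and nondecreasing in each variable. Also, $\psi\ge\psi(0,0)=0$.

*Step 3: Bounds on the axes.* Put
$$
\ell_j(s)=\ln\det(I+sD)+s\operatorname{tr}\big((I+sD)^{-1}(S_{jj}-D)\big),\qquad \alpha=\operatorname{tr}D^2.
$$
For $s\le4\rho$, (6) yields
$$
\begin{aligned}
s\operatorname{tr}S_{jj}-\ell_j(s)
&=s\operatorname{tr}D-\ln\det(I+sD)+s^2\operatorname{tr}\big(D(I+sD)^{-1}(S_{jj}-D)\big)\\
&=\tfrac12\alpha s^2+O(s^2\mathcal E).
\end{aligned}\tag{8}
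$$
As in Step 1,
$$
\ell_j(s)-2I(\zeta_j;\sqrt s\,\zeta_j+z_j|T)=2\,\mathrm E\,\mathrm{KL}\big(P_{\sqrt s\zeta_j+z_j|T}\,\|\,\mathcal N(0,I+sD)\big).\tag{9}
$$
The entropy power inequality implies $h(\sqrt c\,Y+\sqrt{1-c}\,z)\ge c\,h(Y)+(1-c)h(z)$ for an independent standard Gaussian $z$ [13]. Thus, the channel $Y\mapsto\sqrt c\,Y+\sqrt{1-c}\,z$ multiplies the relative entropy to $\mathcal N(0,I)$ by at most $c$.

Apply this conditionally on $T$, with $Y=(\xi_j+z_{\mathrm D})/\sqrt2$ and $c=2s\|D\|_{\rm op}\le1$. Multiply the output by $(2sD/c)^{1/2}$. The result is $\sqrt s\,\zeta_j$ plus Gaussian noise of covariance $(2s/c-s)D\preceq I$, and adding further noise produces $\sqrt s\,\zeta_j+z_j$. By data processing, (9) is $O(s\Delta)$. Hence
$$
\psi(s,0),\ \psi(0,s)\ \le\ \tfrac12\alpha s^2+O(s^2\mathcal E+\rho\Delta)\qquad(s\le4\rho).\tag{10}
$$

Convexity now gives $\psi(2\rho,2\rho)\le\frac12\psi(4\rho,0)+\frac12\psi(0,4\rho)=O(\rho\mathcal E)$. On $(0,\rho)^2$, it also gives
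$$
\rho(\psi_s+\psi_t)\le\psi(s+\rho,t+\rho)\le\psi(2\rho,2\rho).
$$
Since $S\succeq\mathrm E\Phi$, we conclude that on this square,
$$
\psi=O(\rho\mathcal E),\qquad \|S-\mathrm E\Phi\|_1=O(\mathcal E).\tag{11}
$$

*Step 4: A differential inequality.* Appendix C shows that, for sufficiently small $\gamma\in(0,1)$ and every $\Phi\succeq0$,
$$
\|\Phi_{12}\|^2+2\langle D^{-1/2}MD^{-1/2},\Phi_{12}\rangle
\le\omega+O(\gamma^{1/3}d)+\frac1{2\gamma}\sum_j\|\Phi_{jj}-D\|^2.\tag{12}
$$
Take expectations. By (6), (7), and (11), the sum on the right has mean $\psi_{ss}+\psi_{tt}-2\alpha+O(\mathcal E)$. The inner product on the left has mean $\langle M,C_{12}\rangle+O(\mathcal E)$. For a suitable constant $k_0$, we therefore have on $(0,\rho)^2$
$$
\psi_{st}\le\omega-2\langle M,C_{12}\rangle+k_0\big(\gamma^{1/3}d+\mathcal E/\gamma\big)+\frac{\psi_{ss}+\psi_{tt}-2\alpha}{2\gamma}.
$$
Define
$$
\theta=\omega-2\langle M,C_{12}\rangle+k_0\big(\gamma^{1/3}d+2\mathcal E/\gamma\big),\qquad
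F=\psi-\tfrac12(\alpha+k_0\mathcal E)(s^2+t^2)-\theta st .
$$
The last inequality becomes
$$
F_{ss}+F_{tt}-2\gamma F_{st}\ge0.\tag{13}
$$
If $k_0$ is large enough, (10) gives $F\le O(\rho\Delta)$ on the two sides of the square that lie on the axes. On the other two sides, (11) and $\theta\ge-O(d)$ give $F\le O(\rho^2d+\rho\Delta)$.

*Step 5: The maximum principle.* We use a barrier of Phragmén–Lindelöf type. Put $\mu=\sqrt{(1-\gamma)/(1+\gamma)}<1$. Since $\arctan\mu<\pi/4$, there is $p>2$ with $p\arctan\mu<\pi/2$. The function
$$
\Psi(s,t)=\operatorname{Re}\big[(s+t+\mathrm i\mu(s-t))^p\big]
$$
solves (13) with equality. On the quadrant, $\Psi\ge\cos(p\arctan\mu)(s+t)^p$.

Consequently, $F\le O(\rho\Delta)+O_\gamma(d\rho^{2-p})\Psi$ on the boundary of the square, where $O_\gamma$ allows dependence on $\gamma$. The operator in (13) is elliptic, so a subsolution attains its maximum on the boundary [14, Th. 3.1]. The bound thus holds inside the square as well. At $s=t=g=\rho^2$, it gives
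$$
\psi(g,g)\le g^2(\alpha+k_0\mathcal E+\theta)+O(\rho\Delta)+O_\gamma(\rho^{p-2}g^2d).\tag{14}
$$

By maximum entropy, concavity of $\ln\det$, and (8),
$$
2I(\zeta;y_{\mathrm R})\le\sum_j\ln\det(I+gS_{jj})\le\ell_1(g)+\ell_2(g)=g\operatorname{tr}S-\alpha g^2+O(g^2\mathcal E).
$$
Since $I(T;y_{\mathrm R})=I(\zeta;y_{\mathrm R})-I(\zeta;y_{\mathrm R}|T)$, (14) implies
$$
2I(T;y_{\mathrm R})\le g^2\big(\omega-2\langle M,C_{12}\rangle\big)
+g^2d\big(O(\gamma^{1/3})+O_\gamma(\rho+\rho^{p-2})\big)+O_\gamma(\rho)\Delta .
$$
Insert this and (5) into (4). The terms containing $C_{12}$ cancel. Choose first $\gamma$ and then $\rho$ sufficiently small. The coefficient of $\Delta$ is then negative, and the remaining error is at most $\varepsilon g^2d/2$. ∎

**Remark 1.** The Gaussian optimality of [3] fails already for $N_{\mathrm S}=N_{\mathrm R}=2$ and $N_{\mathrm D}=1$. For $d=2$, $D=I$, and $M=0$, Theorem 1 gives $R=\ln2+(1+o(1))g^2$. For Gaussian inputs, let $C=\operatorname{Cov}(x_{\mathrm S}|x_{\mathrm R})$ and $Q=\operatorname{Cov}(x_{\mathrm S}|u,x_{\mathrm R})$. The average of the $R_{\mathrm A,j}$ is at most $\ln2+\frac18(\operatorname{tr}Q-4)+\frac g2\operatorname{tr}(C-Q)$. Since $\operatorname{tr}C\le4$, we have $R_{\mathrm G}\le\ln2$ for $g\le1/4$.

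## V. The Rate for Gaussian Inputs

By Remark 1, the covariance optimization needs its own construction. For an admissible pair, set
$$
A=\begin{bmatrix}D&0\\0&-D\end{bmatrix},\qquad
B=\frac14A^2+\frac14\begin{bmatrix}0&M\\M^{\mathsf T}&0\end{bmatrix}.
$$
Let every node have $d$ antennas, and let $P_{\mathrm S}=P_{\mathrm R}=d$. For a rational $\delta>0$, take
$$
H_{\mathrm{RS}}=I,\qquad H_{\mathrm{DR}}=2I,\qquad
H_{1,2}=I\pm\tfrac\delta2A+\delta^2\big(\tfrac12B-\tfrac18A^2\big).\tag{15}
$$

**Theorem 2.** *For every $\varepsilon>0$ and sufficiently small $\delta$, the channel (15) satisfies*
$$
\max_{Z\ \mathrm{unitary}}\varphi_0(Z)-\varepsilon d\ \le\ \frac{32}{\delta^2}(R_{\mathrm G}-d\ln2)-\operatorname{tr}D^2\ \le\ \omega+\varepsilon d .
$$

*Proof:* Let $0\preceq Q\preceq C$ be as in Remark 1, so that $C$ is the innovation covariance matrix of [4]. Put $E=Q(I+Q)^{-1}$. We have
$$
H_j^{\mathsf T}H_j=I\pm\delta A+\delta^2B+O(\delta^3),\qquad
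I+H_j^{\mathsf T}H_jQ=\big(I+(H_j^{\mathsf T}H_j-I)E\big)(I+Q).
$$
As $0\preceq E\preceq I$, expanding the logarithm gives
$$
2R_{\mathrm A,j}=\ln\det(I+C)\pm\delta\operatorname{tr}(AE)+\delta^2q(E)+O(\delta^3d),\tag{16}
$$
where $q(E)=\operatorname{tr}(BE)-\frac12\operatorname{tr}(AEAE)$. For symmetric $S$, direct expansion yields
$$
q\Big(\frac{I+S}4\Big)=\frac{\operatorname{tr}D^2+\varphi(S_{12})}{16}-\frac1{32}\sum_j\|D^{1/2}S_{jj}D^{1/2}\|^2 .\tag{17}
$$

*Achievability:* Take $C=I$ and $E=(I+S)/4$, with $S_{11}=S_{22}=0$ and $S_{12}=Z$ unitary. Then $0\preceq Q\preceq I$ and $\operatorname{tr}(AE)=0$. An independent white relay signal gives $R_{\mathrm B,j}\ge d\ln5$. The bound follows from (16), (17), and $\varphi\ge\varphi_0$.

*Converse:* Let $E_C=C(I+C)^{-1}$ and $r=\|E_C-I/2\|$. For $x\ge1/2$, we have $x-1-\ln x\ge(1-1/x)^2/8$. Applying this to the eigenvalues of $(I+C)/2$ and using $\operatorname{tr}C\le2d$ gives
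$$
\ln\det(I+C)\le2d\ln2-r^2/2 .
$$
Truncate the eigenvalues of $E$ at $1/2$ to obtain $E'$. Since $E\preceq E_C$, eigenvalue monotonicity gives $\|E-E'\|\le r$. Also, $E'=(I+S)/4$ with $\|S\|_{\rm op}\le1$. By (17),
$$
q(E)\le(\operatorname{tr}D^2+\omega)/16+O(\sqrt d\,r).
$$
Average (16) over the two states and use $O(\delta^2\sqrt d\,r)-r^2/2\le O(\delta^4d)$. ∎

## VI. Hardness and Uncomputability

Combine Proposition 3 with Theorem 1. From a $b$-bounded trace problem and $\varepsilon>0$, we can compute a channel with $N_{\mathrm S}=O(n)$, a number $c_2\in\mathbb Q+\mathbb Q\ln2$, and a rational $c_3>0$ such that
$$
\frac{v_{\mathbb C}^{(L)}}L-\varepsilon n\ \le\ \frac{R^{(L)}-c_2}{c_3}\ \le\ \frac{v_{\mathbb R}^{(L)}}L+\varepsilon n
\qquad\text{for all }L.\tag{18}
$$
One channel serves all $L$ because no parameter depends on $n$, and both constructions commute with $L$-fold extension. The number $c_3$ and the constant in $O(n)$ depend only on $b,\varepsilon$. For fixed $b,\varepsilon$, the construction takes polynomial time. Theorem 2 gives the same statement for $R_{\mathrm G}^{(L)}$.

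**Theorem 3.** *There is an absolute constant $c>0$ such that, for Gaussian MIMO relay channels with two possible direct links, it is NP-hard to approximate $R$ to within $cN_{\mathrm S}$ bits. The same holds for $R_{\mathrm G}$. The operator norms of the channel matrices and the powers per antenna can be bounded by absolute constants.*

*Proof:* For some $\varepsilon_0>0$, it is NP-hard to approximate the maximum cut of a cubic graph with $m$ vertices to within $\varepsilon_0m$ [15]. Apply Proposition 2(a) and (18) with $L=1$ and $\varepsilon=\varepsilon_0/3$. An estimate of the rate with error at most $c_3\varepsilon n$ then determines $\mathrm{maxcut}/m$ to within $\varepsilon_0$. Finally, $N_{\mathrm S}=O(n)$, and all parameters in (1) and (15) are constants. ∎

By Proposition 1, the best additive accuracy achievable in polynomial time is therefore $\Theta(N_{\mathrm S})$, unless P = NP.

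**Theorem 4.** *No algorithm, given a Gaussian MIMO relay channel with two possible direct links and a rational $\varepsilon>0$, computes $R^{(\infty)}$ to within $\varepsilon$. The same holds for $R_{\mathrm G}^{(\infty)}$.*

*Proof:* Suppose that such an algorithm exists. Given a Turing machine, form the trace problem of Proposition 2(b). For $\varepsilon=1,\frac12,\frac13,\dots$, construct the channel in (18) and estimate $(R^{(\infty)}-c_2)/c_3$ to within $\varepsilon$. Stop when an estimate is below $c_1-2\varepsilon$.

If the machine halts, the left inequality in (18) shows that we never stop. Otherwise, the right inequality shows that we eventually stop. Non-halting would thus be semidecidable, which is false. ∎

**Remark 2.** Both converses bound the average of $R_{\mathrm A,1}$ and $R_{\mathrm A,2}$, whereas both achievability proofs bound their minimum. Theorems 3 and 4 therefore also hold if each rate term is averaged over the two states, as in ergodic fading with receiver-only channel knowledge.

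## VII. Conclusion

Two possible direct links suffice to destroy both the Gaussian optimality and the tractability of PDF rate maximization. Unless P = NP, the accuracy of the simple cut-set approximation can then be improved by at most a constant factor in the worst case.

The constant $c$ obtained here is very small, and the reductions need an unbounded number of antennas. The best value of $c$ remains open, as does the computability of $R^{(\infty)}$ for small fixed numbers of antennas.

## Appendix A: Proof of Proposition 2

Nuclear norms were used in hardness proofs in [16], property (T) is a standard source of quantum expanders [17], and undecidability of equations in projections was studied in [18]. We combine these ideas in a form that is invariant under a common left multiplication of the variables.

For orthogonal $U_0,U_1,P$ on $\mathbb R^{2n}$, put $\Theta=U_0^{\mathsf T}U_1$ and
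$$
B_0=\begin{bmatrix}U_0&U_1\\U_1&-U_0\end{bmatrix},\qquad
B_\pm(P)=\begin{bmatrix}U_0&U_1\\U_0P&\pm U_1P\end{bmatrix}.
$$
In each case, $B^{\mathsf T}B=2\begin{bmatrix}I&J\\J^{\mathsf T}&I\end{bmatrix}$. Here $J=(\Theta-\Theta^{\mathsf T})/2$ for $B_0$, and $J=(\Theta\pm P^{\mathsf T}\Theta P)/2$ for $B_\pm(P)$. Summing over the singular values $\tau$ of $J$, we obtain the *deficit*
$$
4\sqrt2\,n-\|B\|_1=\sqrt2\sum_\tau\big(2-\sqrt{1+\tau}-\sqrt{1-\tau}\big)\ge\tfrac{\sqrt2}{4}\|J\|^2.\tag{19}
$$
The norm $\|B\|_1$ is the maximum of $\langle U,B\rangle$ over a new orthogonal variable $U$. If $B$ is complex, the maximum is attained at a unitary $U$. The expression $\langle U,B\rangle$ consists of four terms of the permitted form. We may therefore use these nuclear norms, with positive weights, in a trace problem.

*Part (a).* Choose a prime $p$ with $m+2\le p=O(m)$ and distinct nontrivial characters $\chi_1,\dots,\chi_m$ of $\mathbb F_p^*$. Let $\mathcal H_v$ be the space of functions $h$ on $\mathbb F_p^3\setminus\{0\}$ with $h(ax)=\chi_v(a)h(x)$. Its complex dimension is $k=p^2+p+1$. Put $n=mk$.

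The group $\mathcal G=\mathrm{SL}_3(\mathbb Z)\times\langle\mathrm i\rangle$ acts unitarily on $\bigoplus_v\mathcal H_v=\mathbb C^n$. The first factor permutes the arguments, and the second acts by scalars. In the natural basis, the matrices are monomial, with roots of unity as nonzero entries.

Every real matrix commuting with this action is a complex scalar on each $\mathcal H_v$. To see this, note first that it is complex, and extend it by zero to all functions on $\mathbb F_p^3\setminus\{0\}$. The orbits of $\mathrm{SL}_3(\mathbb F_p)$ on pairs of nonzero vectors are the sets $\{(x,ax)\}$, one for each $a$, and the set of independent pairs. The extended matrix is thus a linear combination of scalings and the all-ones matrix. Scalings act as scalars on $\mathcal H_v$, and the all-ones matrix annihilates it.

Fix a finite generating set $\mathcal S$ of $\mathcal G$. The group has Kazhdan's property (T) [19]. This means that in every unitary representation, the distance of a vector from the invariant vectors is at most an absolute constant times its largest displacement under $\mathcal S$.

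Write the adjacency matrix of the cubic graph as a sum $\Pi_1+\Pi_2+\Pi_3$ of permutation matrices, using bipartite matching. For a large integer $\kappa$, take the objective
$$
\kappa\Big(\|B_0\|_1+\sum_{P\in\mathcal S}\|B_-(P)\|_1\Big)+\sum_{l=1}^3\|B_+(\Pi_l\otimes I_k)\|_1.\tag{20}
$$

If $\Theta=\operatorname{blockdiag}(x_vI)$ with $x_v=\pm1$, the terms weighted by $\kappa$ have deficit zero. By (19), the other three have total deficit $8(\sqrt2-1)k$ per uncut edge. The best such $\Theta$ gives $c_1n+8(\sqrt2-1)k\cdot\mathrm{maxcut}$, where $c_1$ depends only on $\kappa$.

For general orthogonal $U_0,U_1$, let $e$ be the total deficit of the terms inside the parentheses. Apply property (T) to the conjugation action on matrices. By (19), $\Theta$ is within $O(\sqrt e)$ of the commutant and of its own transpose. It is therefore within $O(\sqrt e)$ of its orthogonal projection $\hat\Theta=\operatorname{blockdiag}(t_vI)$ onto the real block scalars. Here $|t_v|\le1$.

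Let $\Theta'=\operatorname{blockdiag}(x_vI)$, where $x_v=\pm1$ and $x_vt_v=|t_v|$. Then
$$
\|\Theta-\Theta'\|^2=4k\sum_v(1-|t_v|)\le4k\sum_v(1-t_v^2)=2\|\Theta-\hat\Theta\|^2=O(e).
$$
Replacing $U_1$ by $U_0\Theta'$ changes the last three norms in (20) by $O(\sqrt{ne})$. Hence (20) exceeds its best value on cuts by at most $O(\sqrt{ne})-\kappa e\le O(n/\kappa)$.

Choose $\kappa$ large, and then round the roots of unity to a sufficiently fine constant precision. Since the matrices are monomial, rounding changes the objective by at most $\varepsilon n/2$. This proves (a).

*Part (b).* We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$ [20], which relies on the description of synchronous strategies by traces [21]. From a Turing machine, one can compute finite sets of questions $x$ and answers $a$, and a list of forbidden pairs $((x,a),(y,a'))$. For projections $E^x_a$ in any finite dimension with $\sum_aE^x_a=I$, consider the sum of the normalized traces of $E^x_aE^y_{a'}$ over the forbidden pairs. If the machine halts, this sum can be zero. Otherwise, it is always at least $1/2$.

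For each forbidden pair, introduce a further projection $E'$ and the equation $E^x_a+E^y_{a'}+E'=I$. Every equation now has the form $\sum_{i\in e}E_i=I$ for a list $e$ of indices. Introduce a variable $U_i$ for each projection and one more variable $U_0$. With $n=1$, take the objective
$$
\sum_i\|B_0(U_0,U_i)\|_1-\sum_e\Big\|\sum_{i\in e}U_i+(|e|-2)U_0\Big\|^2 .
$$
Expanding the squares and dropping constants gives a trace problem. In its $L$-fold extension, the objective equals $c_1L$ minus the deficits and the squared norms, for a computable $c_1\in\mathbb Q(\sqrt2)$. If the machine halts, $U_0=I$ and $U_i=2E_i-I$ attain $c_1L$.

Conversely, suppose that a sequence of orthogonal solutions has normalized value tending to $c_1$. Put $\Theta_i=U_0^{\mathsf T}U_i$ and $E_i=(2I+\Theta_i+\Theta_i^{\mathsf T})/4$. These are positive contractions. In normalized Frobenius norm, $E_i^2-E_i\to0$ and $\sum_{i\in e}E_i-I\to0$.

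Multiply the latter relation by one of its members and take traces. It follows that the normalized trace of $E_iE_{i'}$ tends to zero for any two entries of $e$. So does the normalized norm, since $\|E_iE_{i'}\|^2\le\operatorname{tr}(E_iE_{i'})$.

By [22, Lemma 3.5], a fixed number of positive contractions that are nearly idempotent, are nearly orthogonal, and nearly sum to $I$ are close to a projective measurement, uniformly in the dimension. Apply this for each question $x$. The sum over the forbidden pairs then tends to zero, so the machine halts. ∎

## Appendix B: Proof of Proposition 3

We choose parameters $\kappa,\nu,\eta$ in this order. Each $O(\cdot)$ may depend on $b$ and on the parameters already fixed.

For each term $r$, add a variable $Y_r$ of the same size as $U_{i_r}$. Let $X$ be the block-diagonal matrix of all variables, with the $U_i$ as left blocks and the $Y_r$ as right blocks. Define
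$$
\tilde f(X)=\sum_r\big\langle Y_r^{\mathsf T},\ \kappa U_{i_r}+(Q_r\otimes I_n)U_{j_r}P_r\big\rangle .
$$
Let $d_Y$ be the total real dimension of the right blocks. For orthogonal $X$, put $e_r=\|Y_r^{\mathsf T}-U_{i_r}\|$. Then
$$
\tilde f(X)\le\kappa d_Y+f(U)+\sum_r\big(O(\sqrt n)\,e_r-\tfrac\kappa2e_r^2\big)\le\kappa d_Y+v_{\mathbb R}+O(n/\kappa).\tag{21}
$$
As $\tilde f$ is affine in each block, the final bound also holds when the blocks are contractions. The choice $Y_r=U_{i_r}^{\mathsf T}$ shows that $\kappa d_Y+v_{\mathbb C}$ is attained at a unitary $X$. Fix a large integer $\kappa$.

Let $W$ have the following nonzero blocks, where the index $r$ refers to $Y_r$:
$$
W_{i_r,r}=I,\quad W_{j_r,r}=Q_r^{\mathsf T}\otimes I_n,\quad W_{r,i_r}=-\kappa I,\quad W_{r,j_r}=-P_r^{\mathsf T}.
$$
Then $\Sigma_1W\Sigma_2=W$ and $\operatorname{tr}(XW^{\mathsf T}XW^{\mathsf T})=-2\tilde f(X)$. For $\Lambda=XW^{\mathsf T}+WX^{\mathsf T}$, it follows that
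$$
\|\Lambda\|^2=2\|XW^{\mathsf T}\|^2-4\tilde f(X).\tag{22}
$$

Number the blocks $a=1,2,\dots$. Fix a large integer $\nu\ge2$, and set
$$
\lambda_a=\nu^{2a},\qquad M_{aa'}=\tfrac\eta2|\lambda_a-\lambda_{a'}|W_{aa'},\qquad
c_0=\operatorname{tr}D^2+\eta^2\big(\tfrac14\|W\|^2+\tfrac12\kappa d_Y\big).
$$
This pair is admissible. For orthogonal $Z$, put $V_{aa'}=|\lambda_a-\lambda_{a'}|Z_{aa'}/\eta$. Since $\operatorname{tr}(DZDZ^{\mathsf T})=\operatorname{tr}D^2-\frac12\|DZ-ZD\|^2$,
$$
\varphi(Z)=\operatorname{tr}D^2+\tfrac{\eta^2}2\big(\|W\|^2-\|W-V\|^2\big).\tag{23}
$$

*Upper bound:* Let $Z$ be an orthogonal maximizer, $X$ its block-diagonal part, and $N=Z-X$. Comparison with $Z=I$ gives $\|V\|\le2\|W\|$. Hence $\operatorname{tr}(I-X^{\mathsf T}X)=\|N\|^2=O(\eta^2n)$, and
$$
\|XW^{\mathsf T}\|^2\ge\|W\|^2-O(\eta^2n).
$$
By $ZZ^{\mathsf T}=I$, the off-diagonal blocks of $XN^{\mathsf T}+NX^{\mathsf T}$ equal those of $-NN^{\mathsf T}$. Its diagonal blocks vanish. There are boundedly many blocks, so rescaling them gives $\|XV^{\mathsf T}+VX^{\mathsf T}\|_1=O(\eta n)$. As $\|\Lambda\|_{\rm op}=O(1)$,
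$$
\|\Lambda\|^2\le2\|\Lambda\|\,\|W-V\|+O(\eta n)\le\tfrac12\|\Lambda\|^2+2\|W-V\|^2+O(\eta n).
$$
With (22), this yields $\|W-V\|^2\ge\frac12\|W\|^2-\tilde f(X)-O(\eta n)$. Equations (21) and (23) now prove the bound on $\omega$.

*Lower bound:* Take a unitary $X$ with $\tilde f(X)=\kappa d_Y+v_{\mathbb C}$, and put $V^0=(W-XW^{\mathsf T}X)/2$. Then
$$
X(V^0)^{\mathsf T}+V^0X^{\mathsf T}=0,\qquad W-V^0=\Lambda X/2,\qquad \|V^0\|\le\|W\|.
$$
Let $N_{aa'}=\eta V^0_{aa'}/|\lambda_a-\lambda_{a'}|$ for $a\ne a'$, and let $N_{aa}=0$. Then $XN^{\mathsf T}+NX^{\mathsf T}=0$, so
$$
Z=(I+NN^{\mathsf T})^{-1/2}(X+N)
$$
is unitary. It equals $X+N+O(\eta^2)$ in operator norm, so its matrix $V$ is $V^0+O(\eta)$. By (22) and (23),
$$
\varphi(Z)=c_0+\tfrac{\eta^2}2v_{\mathbb C}+O(\eta^3n).
$$
Finally, $\lambda_a\lambda_{a'}/(\lambda_a-\lambda_{a'})^2\le2/\nu^2$ for $a\ne a'$. Therefore,
$$
\varphi(Z)-\varphi_0(Z)\le2\eta^2\|W\|^2/\nu^2+O(\eta^3n).
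$$
Large $\nu$ and small rational $\eta$ give the claim. The parameters depend only on $b,\varepsilon$, and the remaining assertions follow from the definitions. ∎

## Appendix C: Proof of (12)

Put $r^2=\sum_j\|\Phi_{jj}-D\|^2$, and let $N_j$ be the positive part of $\Phi_{jj}-D$. Replacing the diagonal blocks of $\Phi$ by $D+N_j$ preserves positive-semidefiniteness. Hence, for some contraction $\tilde Z$,
$$
\Phi_{12}=[\,D^{1/2}\ \ N_1^{1/2}\,]\,\tilde Z\,[\,D^{1/2}\ \ N_2^{1/2}\,]^{\mathsf T}.
$$
We have $\|N_j^{1/2}\|^2=\operatorname{tr}N_j\le\sqrt d\,r$ and $\|N_1^{1/2}\tilde Z_{22}N_2^{1/2}\|^2\le\|N_1\|\|N_2\|\le r^2$. With $Z=\tilde Z_{11}$, this gives
$$
\|\Phi_{12}-D^{1/2}ZD^{1/2}\|^2=O(\sqrt d\,r+r^2).
$$
At $\Phi_{12}=D^{1/2}ZD^{1/2}$, the left side of (12) equals $\varphi(Z)\le\omega$. Writing $r=\sqrt d\,x$, we find that in general it is at most $\omega+O(d(\sqrt x+x^2))$. For small $\gamma$, Young's inequality bounds the last term by $O(\gamma^{1/3}d)+dx^2/(2\gamma)$. ∎
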